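# The Speed of 'Dumb' Bayesian Learning in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2022) proposes that the players of an infinitely repeated game can learn equilibrium from a 'dumb' prior, uniform over the opponent's strategies of memory $\kappa$. I ask how long this takes, and answer the question for impatient, approximately optimizing players in every finite two-player game. The least expected learning time is at most linear in $\kappa$ if some pure equilibrium is a best response to uniform play. Otherwise it is of exact order $\kappa^2$ if approximate fictitious play can reach a pure equilibrium, and at least exponential if it cannot. The quadratic rate is attained by intermittent experimentation, despite the exponential dimension of the prior. In an open set of coordination games, both exact optimization and constant experimentation are exponentially slower. *Journal of Economic Literature* Classification: C72; C73; D83.

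Key Words: Repeated games; Bayesian learning; bounded memory; fictitious play; speed of convergence.

## 1 Introduction

A Bayesian player of an infinitely repeated game learns by updating a prior over her opponent's strategies. If both priors contain a "grain of truth", optimal play approaches Nash equilibrium (Kalai and Lehrer 1993). But Nachbar (1997, 2005) shows that priors able to learn a rich set of strategies typically call for responses outside that set. The general positive results obtained since then rely on priors built for the purpose (Noguchi 2015; Leike, Taylor and Fallenstein 2016; Wyeth et al. 2025).

Norman (2022) observes that only the path generated by optimal play needs to be learned. His first illustration asks very little of beliefs. Each player has a 'dumb' prior, uniform over those strategies of her opponent that depend on the last $\kappa$ periods, where $\kappa$ is large. Such a prior has exponentially many parameters, and nothing seen after one $\kappa$-period history is informative about any other. This raises a question that does not seem to have been asked: how long does dumb learning take?

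In this paper, I answer it for impatient players who $\varepsilon$-optimize after every history. Games fall into three classes (Theorem 1):

- If some pure equilibrium is a best response to uniform play, the players need never change their actions, and they can learn in about $\kappa$ periods.
- If none is, but approximate fictitious play can reach a pure equilibrium, the least expected learning time is of order $\kappa^2$.
- In all other games it is at least exponential in $\kappa$.

Every potential game lies in one of the first two classes (Proposition 1), whilst coordination games can be found in all three. The quadratic rate is the main surprise, because the obvious ways of playing do not come close to it. In an open set of coordination games, exact optimizers need about $2^{\kappa+1}$ periods or more (Proposition 2), and players who experiment constantly are exponentially slow too. Moreover, outside the first class the players' own strategies cannot have memory $\kappa$ (Proposition 3), so that Norman's Proposition 2 needs an additional hypothesis.

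To my knowledge, existing rates of learning concern different questions. Sandroni and Smorodinsky (1999) assume absolute continuity, and lower bounds for fictitious play let the stage game vary (Brandt, Fischer and Harrenstein 2013; Anagnostides et al. 2026). Here the stage game is fixed, and only the set of strategies thought possible grows. Fictitious play conditioned on recent history is studied by Aoyagi (1996) and Fudenberg and Levine (1999), whose concern is its long-run behavior.[1]

After an informal account of the main idea, Section 2 sets out the model, Section 3 states the classification, and Section 4 examines the slower ways of playing.

[1] Switching experiments on and off is a familiar device (Foster and Young 2003; Young 2009), though there it serves to search for an equilibrium. My counting of visits is that of parking on trees (Lackner and Panholzer 2016).

**Informal Motivation** Consider the stag hunt of Figure 1, and call the last $\kappa$ action profiles the *context*. In a new context, each player thinks that her opponent's actions are equally likely, so $(S,H)$ is played. In a context that has occurred before, player 1 has been disappointed, and $(H,H)$ is played. To settle down, the players must reach the context made up of $\kappa$ copies of $(H,H)$. But every context on the way turns back its first visitor, so the road must be attempted about $\kappa$ times.

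| | $S$ | $H$ |
|---|---|---|
| $S$ | 8, 5 | 0, 4 |
| $H$ | 3, 0 | 4, 4 |

Figure 1: a stag hunt

The difficulty lies in getting back to the start of the road, since the contexts along the way back also change once they have been used. Exact optimizers end up visiting all $2^\kappa$ contexts that can be formed from these two profiles. Constant experimenters do no better, because they hardly ever see a context twice.

However, contexts that differ only in their oldest entries lead to the same contexts once those entries are forgotten. Suppose that the players experiment until they have produced a novel pattern, and then pause. The pattern gives them an unused way back. Many such journeys merge as their patterns are forgotten, and suitably chosen patterns merge fast enough to outweigh the visitors turned back. Of the order of $\kappa$ journeys then suffice, each lasting of the order of $\kappa$ periods.

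## 2 The Model

The stage game has finite action sets $\Sigma_1,\Sigma_2$, each with at least two elements. Let $\Sigma=\Sigma_1\times\Sigma_2$ and $q=|\Sigma|\ge4$. Payoffs $u_i$ lie in $[0,1]$, except in numerical examples, and $E\subseteq\Sigma$ is the possibly empty set of pure Nash equilibria. The profile $a_t$ played at date $t=1,2,\dots$ is publicly observed, and player $i$ evaluates a path by $(1-\lambda_i)\sum_t\lambda_i^{t-1}u_i(a_t)$. I write finite sequences of profiles as words, so that $a^n$ consists of $n$ copies of $a$.

Fix $\kappa\ge1$. The *context* at date $t$ is the word formed by the last $\kappa$ profiles, or the whole history if $t\le\kappa$. A behavior strategy has *memory* $\kappa$ if it depends only on the context. These strategies form a product of simplices, one for each context. As in Norman (2022), each player's prior about her opponent is uniform on this product.

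The *record* of a context lists the profiles played at its earlier visits, and a context is *new* if its record is empty. For a word $y$, define the pair of mixed actions $p(y)$ by

$$p_j(y)(b)=\frac{1+\text{number of times that } j \text{ plays } b \text{ in } y}{|\Sigma_j|+|y|},\qquad b\in\Sigma_j .$$

The prior is independent across contexts. So if the current context has record $y$, the Bayesian *forecast* of player $j$'s action is $p_j(y)$. In a new context it is the uniform mixture $p_j(\emptyset)$.

**Definition 1** *A strategy vector is* $\varepsilon$-optimal *if, after every history, each player's continuation strategy is an $\varepsilon$-best response to her posterior belief.*

This is the kind of optimality required by Nachbar's and Norman's consistency, with no restriction on the memory of the responses. Suppose that $\varepsilon\le1/2$ and $\lambda_i\le\varepsilon/2$. Since the future has weight $\lambda_i$, a continuation strategy is an $\varepsilon$-best response whenever its current mixed action is a stage-game $\varepsilon/2$-best response to the forecast. Conversely, the current mixed action of an $\varepsilon$-best response is a stage-game $2\varepsilon$-best response to the forecast.

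**Definition 2** *A date is an* error *if some player's mixed action at that date differs from its forecast by more than $\varepsilon$ in the $\ell^1$ norm. The* learning time *$\tau\in[0,\infty]$ is the supremum of the error dates. Let $T(\kappa)$ be the infimum of $\mathbb E\tau$ over all $\varepsilon$-optimal strategy vectors.*

Probabilities and expectations refer to actual play. If the players learn to predict the path of play in Norman's sense, then $\tau$ is almost surely finite.

## 3 Three Speeds of Learning

In this section, I show that the growth of $T(\kappa)$ is decided by a property of the stage game alone. Say that a profile $a$ is a *$\delta$-best response* to a pair $p$ of mixed actions if each $a_i$ is a stage-game $\delta$-best response to $p_{-i}$.

**Definition 3** *A finite or infinite sequence of profiles $x_1,x_2,\dots$ is a* $\delta$-fictitious play *if each $x_n$ is a $\delta$-best response to $p(x_1\cdots x_{n-1})$. An equilibrium in $E$ is* accessible *if, for every $\delta>0$, it occurs in some $\delta$-fictitious play. It is* immediate *if it is a best response to $p(\emptyset)$.*

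This is a fixed-tolerance version of weakened fictitious play (see Leslie and Collins 2006). Once an equilibrium occurs in a $\delta$-fictitious play, it may be repeated forever, since each repetition moves the forecasts along a line towards it.

**Theorem 1** *For every stage game there is an $\bar\varepsilon>0$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$ there are $c,C>0$ such that, for all $\lambda_1,\lambda_2\le\varepsilon/2$ and all sufficiently large $\kappa$:*

*i. if some equilibrium is immediate, then $T(\kappa)\le\kappa+C$;*

*ii. if some equilibrium is accessible but none is immediate, then $\kappa^2/200\le T(\kappa)\le C\kappa^2$; and*

*iii. if no equilibrium is accessible, then under every $\varepsilon$-optimal strategy vector, $\tau\ge e^{c\kappa}$ with probability at least $1-2e^{-\kappa}$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The strategies that attain the upper bounds almost surely end in perpetual play of a pure equilibrium, which the players learn to predict. Like Norman's, they are chosen with knowledge of the game, so the theorem describes the best that the dumb prior allows. The lower bounds use optimality only at histories reached with positive probability. I make no attempt to optimize $C$, which is large when $\varepsilon$ is small.

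The polynomial cases cover a broad class of games.

**Proposition 1** *Every potential game (Monderer and Shapley 1996) has an accessible equilibrium.*

**Proof.** Let $P$ be the potential, and fix $\delta\in(0,1)$. Let $K$ be the nonempty compact set of limits of forecasts along $\delta$-fictitious plays whose lengths tend to infinity. If $p\in K$ and $a$ is a best response to $p$, then appending copies of $a$ shows that $p^s=(1-s)p+sa$ belongs to $K$ for all $s\in[0,\delta/4]$. Choose $p\in K$ to maximize $P$ and, subject to that, the Euclidean norm. We have

$$P(p^s)=(1-s)^2P(p)+s(1-s)\,[P(a_1,p_2)+P(p_1,a_2)]+s^2P(a).$$

Both bracketed terms are at least $P(p)$, so maximality for small $s$ forces both to equal $P(p)$. Thus $p$ is a mixed equilibrium, and $P(a)\le P(p)$ for every best response $a$. By averaging, $P(a)=P(p)$ for every $a$ in the support of $p$. The corresponding points $p^s$ therefore maximize $P$ on $K$, and their average is $p$. Strict convexity of the squared norm now forces $p$ to be pure. Being a $\delta$-best response to all nearby forecasts, it occurs in a $\delta$-fictitious play. As $E$ is finite, one equilibrium serves for every $\delta$. ■

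Case iii includes every game without a pure equilibrium, such as matching pennies. The mixed equilibria that Norman finds problematic thus reappear here as a source of exponential delay.

Case iii also includes some coordination games. Let both players have actions $1,2,3,4$. Row 1 pays 1 against columns 1 and 3, and row 2 pays 1 against columns 2 and 4. Column 3 pays 1 against rows 2 and 3, and column 4 pays 1 against rows 1 and 4. These four "safe" actions otherwise pay 0. Each remaining action pays 2 if it is matched and $-100$ if not. Then $E$ is the diagonal, whilst the safe actions form a game of matching pennies that lies off it.

A $0.1$-fictitious play uses only safe actions until some forecast reaches $0.98$. Suppose that this first happens after $n$ steps, for an action $b$, which must be played at step $n$. If the forecast of $b$ was last at most $0.6$ after $n_0$ steps, then $n+4\ge20(n_0+4)$. From step $n_0+2$ onwards, the opponent plays the safe action that beats $b$, and the forecast of that action exceeds $0.9$ before step $n$. So $b$ is not played at step $n$, a contradiction. Hence no equilibrium is accessible.

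## 4 Slower Ways of Playing

The fast strategies of Theorem 1 randomize, do so only at times, and have unbounded memory. I now show what happens when each of these features is removed.

**Exact optimization** The following result applies to an open set of games, including that of Figure 1, for which $k=1$.

**Proposition 2** *Suppose that exact fictitious play from $p(\emptyset)$ always has unique best responses, and consists of $k\ge1$ copies of a profile $\alpha$ followed forever by a strict equilibrium $\omega\ne\alpha$. Then there is a $\bar\lambda>0$ such that, for all $\lambda_1,\lambda_2<\bar\lambda$ and all $\kappa\ge1$, exact optimizers visit every context in $\{\alpha,\omega\}^\kappa$. The last date at which they fail to play $\omega$ is*

$$\kappa+k(2^{\kappa+1}-1).$$

**Proof.** The advantage of the best responses is bounded away from zero along the fictitious play, since from step $k+1$ the forecasts move along a line towards $\omega$. So sufficiently impatient optimizers play $\alpha$ at the first $k$ visits to each context, and $\omega$ thereafter. In particular, the context at date $\kappa+1$ is $\alpha^\kappa$, and $\alpha$ is played only finitely often.

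For $s\in\{\alpha,\omega\}^\kappa$ other than $\omega^\kappa$, let $N(s)$ be the total number of visits to $s$. Let $\iota(s)=1$ if $s=\alpha^{\kappa-j}\omega^j$ for some $j<\kappa$, and $\iota(s)=0$ otherwise. I claim that

$$N(s)\le 2k+\iota(s).$$

Apart from the first visit to $\alpha^\kappa$, a context $vb$ is entered only from $\alpha v$ or $\omega v$. If $b=\alpha$, each of these supplies at most $k$ visits. If $b=\omega$, they supply $(N(\alpha v)-k)^++(N(\omega v)-k)^+$ visits. The claim then follows by induction on the number of trailing $\omega$'s, because $\iota(\alpha v)+\iota(\omega v)=\iota(v\omega)$.

The context $\omega^\kappa$ is left $k$ times, so it is entered $k+1$ times from $\alpha\omega^{\kappa-1}$. The bound therefore holds with equality at $\alpha\omega^{\kappa-1}$. But equality at $v\omega$ forces equality at $\alpha v$ and $\omega v$, and every $s$ leads to $\alpha\omega^{\kappa-1}$ by appending $\omega$'s. Hence equality holds everywhere. The number of dates before the final arrival at $\omega^\kappa$ is thus $\kappa+[2k(2^\kappa-1)+\kappa]+k$. At the last $\kappa$ of these dates $\omega$ is played, and at the one before them $\alpha$ is played. ■

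For $k=1$, the players are running the greedy rule that Martin (1934) used to construct de Bruijn sequences, from a different starting word. In Figure 1, a memory bound of 30 keeps them from settling for over two billion periods.

In that game patience does not help: for any $\lambda_1,\lambda_2<1$, the same path is the only optimal one once $\kappa$ is large. To see this, take a history on the path and consider the next $\kappa$ periods. Player 2's first $S$ would make the following $\kappa$ contexts new, so player 1 never expects more than 4 in any of these periods. The rule "$S$ in new contexts, $H$ in old ones" falls short of 4 only through an $S$ by player 2 in an old context. This costs 1, and happens at most once. The rule's expected discounted shortfall is therefore at most 1, and at most $\lambda_1/2$ if the current context is new. The other action has an immediate shortfall of at least $4/3$ in an old context, and of $1/2$ in a new one. Player 2 secures 4 in every period with $H$, whereas $S$ loses at least $2/3$ and leads to $\kappa$ new contexts in which she expects at most 4. Later periods contribute at most $8\lambda_i^\kappa/(1-\lambda_i)$, which is negligible.

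**Constant experimentation** Suppose that no profile is ever played with probability above $1-\xi$, as under logit choice. For two given dates to share a context, $\kappa$ successive profiles must each equal a profile that has already been determined. So the probability that any context recurs by date $t$ is at most $t^2(1-\xi)^\kappa$. With high probability, the forecasts remain exactly uniform for an exponentially long time.

**Bounded-memory play** Norman's consistency also asks that the responses themselves have memory $\kappa$.

**Proposition 3** *Suppose that no equilibrium is immediate. If $\varepsilon$ is small enough and $\lambda_1,\lambda_2\le\varepsilon/2$, then for every $\kappa$, no vector of memory-$\kappa$ strategies is $\varepsilon$-optimal, even at just the histories that it reaches with positive probability.*

**Proof.** Given such a vector, select a most likely profile in each context, and follow the resulting path. All of its histories have positive probability. Some context recurs infinitely often, always with the same profile $a$, and each $a_i$ has probability at least $1/q$ there. So $a$ is a $2q\varepsilon$-best response to $p(a^n)$ for every $n\ge0$, and hence both to $p(\emptyset)$ and to itself. There are finitely many profiles, so for small $\varepsilon$ this makes $a$ an immediate equilibrium. ■

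Proposition 2 of Norman (2022) therefore cannot hold as stated for the game of Figure 1 at low discount factors. Its proof chooses $\kappa$ high enough to accommodate a near-best response to the prior, but the prior itself changes with $\kappa$. Theorem 1 shows that the intended conclusion, that dumb learners can reach equilibrium whilst optimizing, survives in this game once their own memory is unrestricted.

## 5 Conclusion

A prior that treats every $\kappa$-period history separately might be expected to make learning exponentially slow. For impatient players, this is unavoidable exactly when approximate fictitious play cannot reach a pure equilibrium. When it can, any positive tolerance in optimization permits learning in at most quadratic time, and that rate is the best possible unless an equilibrium is optimal from the outset. Two questions remain open: the classification for patient players, and the speed of exact optimizers in games outside the scope of Proposition 2.

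## Appendix

### A Proof of the Upper Bounds

For part i, let the players repeat an immediate equilibrium, reverting to stage-game best responses after any deviation. This is $\varepsilon$-optimal. The context is constant from date $\kappa+1$, so errors cease a bounded number of periods later.

For part ii, put $\delta=\varepsilon/4$, with $\bar\varepsilon\le1/2$ so small that no equilibrium is a $\delta$-best response to $p(\emptyset)$. Let $\omega$ be accessible. Take a $\delta$-fictitious play with $x_1,\dots,x_m\neq\omega$ and $x_n=\omega$ for all $n>m$. Then $m\ge1$, and I write $\alpha=x_1$. Set

$$R=\lceil2/\delta\rceil,\qquad h=4m(2R+1),\qquad \xi=\delta^2/q .$$

None of these depends on $\kappa$, which is assumed large throughout. Also set $g=\lfloor\kappa/2\rfloor$ and $J=\lfloor\kappa/4\rfloor$.

**A word along which visits accumulate** Let $\#(b,n)$ be the number of occurrences of the profile $b$ among $x_1,\dots,x_n$. For every $n\ge1$,

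$$q\max_b\#(b,n)>n .$$

Otherwise all $q$ profiles, including $\omega$, would occur equally often, and $x_{n+1}=\omega$ would be a $\delta$-best response to the uniform forecast. Put $n_0=1$. For $j=1,\dots,h$, let $w_j$ maximize $\#(\cdot,n_{j-1})$, and put $n_j=q\,\#(w_j,n_{j-1})$. Then $n_h>h$. Write $w=w_1\cdots w_h$.

**Tags** Let $\beta$ be a profile that differs from $\alpha$ in player 1's action only. Let $d$ be the least integer with $M=\binom{Rd}{d}>\kappa$, and put $L=Rd$. Successive values of this binomial coefficient have ratios between 2 and $eR$, so $M\le eR\kappa$ and $L=O(\log\kappa)$.

A uniformly random word in $\{\alpha,\beta\}^L$ with exactly $d$ copies of $\beta$ can be drawn letter by letter. The conditional probability of $\beta$ is the number of $\beta$'s remaining divided by the number of places remaining. This ratio is a nonnegative martingale starting at $1/R\le\delta/2$, so the probability that it ever exceeds $\delta$ is at most $1/2$. Call such a word a *tag* if the ratio never exceeds $\delta$ along it. There are at least $M/2$ tags. The number of distinct suffixes of tags is at most

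$$\sum_{i\le d}\ \sum_{j\le L-d}\binom{i+j}{i}=\binom{L+2}{d+1}-1\le 2RM. \tag{1}$$

**The strategies** Let $\Omega$ be the doubly infinite word $\cdots\alpha\alpha\,w\,\omega\omega\cdots$. A context is *quiet* if it is shorter than $\kappa$, or if its last $g$ profiles occur consecutively in $\Omega$. A date is quiet if its context is. At the $n$th visit to a quiet context, the players play $x_n$.

In any other context, the *default* profile is $\alpha$ if the context is new, and a fixed best response to the forecasts if it is not. The players *tremble* if each independently plays her default action with probability $1-\delta$, and a uniformly random action otherwise. Every profile then has probability between $\xi$ and $1-\xi$.

A *round* begins at any non-quiet date that does not belong to an earlier round. It lasts for $\kappa$ periods, unless it is cut short by reaching a quiet date. Each of the first $n^*=\lfloor(1-\xi)^{-J}/(8\kappa)\rfloor$ rounds has three phases:

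1. For $2h+1+J$ periods, the players tremble.
2. For $L$ periods, they play $\beta$ or $\alpha$ according to the letter-by-letter draw above, in which only player 1 randomizes. If a context is not new, or the ratio exceeds $\delta$, they move to phase 3 at once.
3. For the rest of the round, they play the default.

In any later round they tremble throughout. After a history of probability zero, they play stage-game best responses. Every mixed action used is a $2\delta$-best response to the forecast, so the strategies are $\varepsilon$-optimal.

Once $\omega^\kappa$ has been visited more than $m$ times, $\omega$ is played forever and no further round begins. I then say that play is *absorbed*.

**Lemma 1** *(a) In $\Omega$, any letter lying $h$ or more places after a letter other than $\alpha$ is $\omega$. (b) From any context of length $\kappa$, at most two profiles lead to a quiet context. (c) Within $3\kappa$ periods of its start, a stretch of quiet dates ends or play is absorbed.*

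**Proof.** Part (a) is clear, as is the fact that the only non-$\alpha$ letter of $\Omega$ directly preceded by $\alpha^h$ is the first one.

For (b), let $y$ be the last $g-1$ profiles of the context. If one of the first $g-h$ letters of $y$ is not $\alpha$, then only $\omega$ can lead to a quiet context. If $y=\alpha^{g-1}$, then only $\alpha$ and the first non-$\alpha$ letter of $\Omega$ can do so. In the remaining case, the first non-$\alpha$ letter of $y$ is preceded by $\alpha^h$. This fixes the position of $y$ in $\Omega$, and hence the next letter.

For (c), repeated use of (a) shows that play during a quiet stretch, its last date aside, consists of a run of $\alpha$'s, at most $h$ further profiles, and a run of $\omega$'s. The first run has length at most $\kappa+m$, because $\alpha$ is played at most $m$ times in the quiet context $\alpha^\kappa$. If the second run is longer than $\kappa$, then play is absorbed. ■

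It follows that round $n$, if it occurs, ends by date $4\kappa n$. If there are $\nu$ rounds in all, play is absorbed by date $4\kappa(\nu+1)$.

An *entry* is a word $yz$, where $y\in\Sigma^h$ and $z$ is a tag. Write $v=\alpha^{\kappa-h-L}$. The entry has been *delivered* once the context $yzv$ has been visited.

**Lemma 2** *Fix an entry, and condition on the history at the start of round $n$. The probability that another round begins with the entry undelivered is at most $1-\xi^{2h+1}/(2M)$ if $n\le n^*$, and at most $1-\xi^\kappa$ otherwise.*

**Proof.** Let $n\le n^*$. By Lemma 1(b) and $q\ge4$, there is a sequence of $h+1$ profiles that keeps the context non-quiet, whose first member is not $\alpha$ and whose last is not $\omega$. It is played with probability at least $\xi^{h+1}$. By Lemma 1(a), the context then remains non-quiet for the first $g$ periods of the round, whatever is played. For large $\kappa$, these cover phases 1 and 2 and $h$ further periods.

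The next $J$ profiles reproduce the word ending at a given earlier date with probability at most $(1-\xi)^J$. So with probability at least $1-4\kappa n^*(1-\xi)^J\ge1/2$, they form a word that has never occurred before. All of the round's remaining contexts contain this occurrence of the word, and are therefore new.

Then $y$ is played with probability at least $\xi^h$, and $z$ with probability $1/M$, after which $\alpha$ is played repeatedly. By Lemma 1(a), the context stays non-quiet until it ends in $\alpha^g$. This takes at most $2g\le\kappa$ periods in all, and the context then ends in $yz\alpha^j$ for some $j\le g$.

A context ending in $\alpha^g$ is quiet, so its first visit produces $\alpha$ and leads to another such context. Hence, at the start of any round, the set of visited contexts ending in $\alpha^g$ is closed under appending $\alpha$. Thus $yzv$ is visited before another round begins.

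If $n>n^*$, the players tremble throughout. A word of the same form, with any choice of the $J$ middle profiles, is then played with probability at least $\xi^\kappa$. ■

Call a tag $z$ *complete* once $yz$ has been delivered for every $y\in\Sigma^h$.

**Lemma 3** *At the start of any round, fewer than $M/4$ tags are complete.*

**Proof.** Suppose otherwise, and let $N(s)$ count the visits to $s$ so far. The current context is not quiet, so every visit to a quiet context has been followed by its play. Hence, for any word $s$ of length $\kappa-1$ and any profile $b$,

$$N(sb)\ \ge\sum_{a:\ as\text{ is quiet}}\#\big(b,N(as)\big). \tag{2}$$

Since $|v|\ge g$, all of the contexts used below are quiet.

Let $z$ be complete. Induction on $j$ using (2) gives

$$N(y\,z\,v\,w_1\cdots w_j)\ge n_j\qquad\text{for all } y\in\Sigma^{h-j},\quad j=0,\dots,h .$$

In particular, $N(zvw)>h$.

For $0\le j\le L$, let $Z_j$ be the set of suffixes of length $L-j$ of the complete tags, and let $S_j=\sum_{z\in Z_j}N(zvw\omega^j)$. Then $S_0>hM/4$. Since $\#(\omega,n)\ge n-m$, inequality (2) gives $S_{j+1}\ge S_j-m|Z_j|$. By (1),

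$$N(vw\omega^L)=S_L>hM/4-2RmM=mM\ge m(\kappa+1).$$

Appending $\omega$ at most $\kappa$ more times leads to $\omega^\kappa$, and by (2) each step loses at most $m$ visits. So $N(\omega^\kappa)>m$. Play has then been absorbed, and no round can begin. ■

If round $n+1$ begins, Lemma 3 implies that more than $M/4$ entries are undelivered, out of at most $q^hM$. Put $\theta=\xi^{2h+1}/(2M)$. Lemma 2 and Markov's inequality give

$$\Pr(\nu>n)\le4q^h(1-\theta)^{\min(n,n^*)}(1-\xi^\kappa)^{(n-n^*)^+}.$$

Summing over $n$,

$$\mathbb E\nu\le4q^h\big(1/\theta+e^{-\theta n^*}\xi^{-\kappa}\big)=O(\kappa),$$

because $1/\theta=O(\kappa)$ and $n^*$ is exponential in $\kappa$. The expected date of absorption is therefore $O(\kappa^2)$. The record of $\omega^\kappa$ contains only $m$ profiles other than $\omega$, so errors cease a bounded number of periods after absorption. ■

### B Proof of the Lower Bounds

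Suppose that no equilibrium is immediate, and fix an $\varepsilon$-optimal strategy vector. Each mixed action played is a $2\varepsilon$-best response to the forecast. So at a date that is not an error, the forecasts form a $3\varepsilon$-equilibrium of the stage game. Throughout, how small $\varepsilon$ must be depends only on that game.

**Lemma 4** *There is a $\gamma\in(0,1)$ such that, for small $\varepsilon$: (a) at a date that is not an error, each profile outside $E$ has probability at most $1-\gamma$; and (b) at least one of the first two visits to any context is an error.*

**Proof.** If (a) failed, then $3\varepsilon$-equilibria would converge to a pure profile outside $E$ as $\varepsilon\to0$, which is impossible.

For (b), the forecasts at the two visits are $p(\emptyset)$ and $p(a)$ for some profile $a$. There are finitely many such pairs, so if $\varepsilon$ is small and neither visit is an error, both are exact mixed equilibria. Both are fully mixed, so each player $i$ is indifferent amongst all of her actions against both. By linearity, she is also indifferent against $a_{-i}$. Then $a$ is an immediate equilibrium, a contradiction. ■

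Call a context of length $\kappa$ *heavy* if at least half of its profiles lie in $E$. Let $\sigma$ be the first date with a heavy context.

**Lemma 5** *Almost surely, $\tau\ge\min\{\sigma,(1-\gamma)^{-\kappa/2}\}$.*

**Proof.** By Lemma 4(b), every context that recurs infinitely often is visited by date $\tau$. If the inequality fails, play is therefore eventually error-free and confined to a set $V$ of fewer than $(1-\gamma)^{-\kappa/2}$ contexts, none of them heavy.

Fix such a set $V$. After any history, the probability that the next $\kappa$ dates are error-free and spell a member of $V$ is at most $|V|(1-\gamma)^{\kappa/2}<1$, by Lemma 4(a). So eventual error-free confinement to $V$ has probability zero. There are only finitely many sets $V$. ■

It remains to bound $\sigma$ from below.

**Proof of the lower bound in part ii.** No member of $E$ is a best response to $p(\emptyset)$. So for small $\varepsilon$, play in a new context lies in $E$ with probability at most $1/16$. Put $X_t=3$ if $a_t\in E$, and $X_t=-1$ otherwise. In a new context, the conditional expectation of $2^{X_t}$ is at most 1.

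Let $\Phi_t$ be the largest of the sums $X_{t-j+1}+\dots+X_t$ with $0\le j\le\min(t,\lceil\kappa/2\rceil)$, and let $\Psi_t=\max(\kappa/4,\Phi_1,\dots,\Phi_t)$. Write $g=\lfloor\kappa/2\rfloor$. One of the two halves of a heavy context has at least half of its profiles in $E$, so $\sigma\le t$ implies $\Psi_t\ge g$.

If $\Psi$ rises at date $t$, then the contexts at dates $t+1,\dots,t+g$ are all new. Indeed, contexts shorter than $\kappa$ never repeat, and the others contain the profiles that determine $\Phi_t$, which exceeds all earlier values of $\Phi$.

Whenever $\Psi$ rises at a date $t$ outside earlier episodes, let an *episode* consist of the dates $t,\dots,t+g$. Put $W_i=X_{t+1}+\dots+X_{t+i}$ for $0\le i\le g$. Then $2^{W_i}$ is a supermartingale, and

$$\Phi_t\le\Psi_{t-1}+3,\qquad \Phi_{t+i}\le\max\Big\{\Phi_t+W_i,\ \max_{j\le i}(W_i-W_j)\Big\}.$$

So the total rise in $\Psi$ during the episode is at most

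$$3+\max_iW_i+\Big(\max_{j\le i\le g}(W_i-W_j)-\kappa/4\Big)^+ .$$

By the maximal inequality, the two maxima reach a level $y$ with conditional probabilities at most $2^{-y}$ and $\kappa2^{-y}$ respectively. The conditional expectation of the rise is therefore at most 5 for large $\kappa$.

At most $t/g+1$ episodes begin by date $t$, and $\Psi$ rises only during episodes. By Markov's inequality,

$$\Pr(\sigma\le t)\le\frac{5(t/g+1)}{g-\kappa/4}.$$

At $t=\kappa^2/100$, the right-hand side tends to $2/5$. Lemma 5 then gives $\Pr(\tau\ge\kappa^2/100)\ge1/2$ for large $\kappa$. ■

**Proof of part iii.** Choose $\delta\in(0,1)$ such that no member of $E$ occurs in any $3\delta$-fictitious play. Call a played profile a *slip* if it is not a $\delta$-best response to the current forecasts. At any date, a slip has conditional probability at most $\zeta=4\varepsilon/\delta$. Call a context *spoiled* if, at some time, slips make up more than a fraction $\delta$ of its record.

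Suppose that a context is never spoiled. Deleting the slips from its record changes each expected payoff by at most $\delta$, and so leaves a $3\delta$-fictitious play. Hence every member of $E$ played in such a context is a slip.

Let $A>2$, and take $\varepsilon$ so small that $(1+A\zeta)^{1/\delta}\le2$. Fix a set $V$ of contexts, and define a process that starts at 1. At each visit to a member of $V$ that is not yet spoiled, divide it by $1+A\zeta$, and multiply it by $A$ if a slip occurs. This is a nonnegative supermartingale. A context that becomes spoiled with $j\ge1$ slips has had fewer than $j/\delta$ visits, so it has contributed a factor of at least $(A/2)^j\ge A/2$. Therefore

$$\Pr(\text{every member of } V \text{ is spoiled})\le(2/A)^{|V|}.$$

The contexts at any $\kappa$ consecutive dates lie amongst the length-$\kappa$ subwords and shorter prefixes of some word of length $2\kappa$. Each such word gives at most $2\kappa+1$ contexts. The probability that some word gives $\kappa/40$ or more distinct spoiled contexts is thus at most

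$$q^{2\kappa}\,2^{2\kappa+1}(2/A)^{\kappa/40}.$$

The probability that some $\kappa$ consecutive dates, beginning by date $e^\kappa$, contain $\kappa/40$ or more slips is at most $e^\kappa2^\kappa\zeta^{\kappa/40}$. Choose $A$ large, and then $\varepsilon$ small, so that both bounds are at most $e^{-\kappa}$. With probability at least $1-2e^{-\kappa}$, the following then holds:

$(*)$ Up to date $e^\kappa$, any interval of at most $\kappa$ dates with pairwise distinct contexts contains fewer than $\kappa/20$ plays in $E$.

I show that $(*)$ implies $\sigma>e^\kappa$.

Suppose first that the contexts at dates $t-j$ and $t\le e^\kappa$ coincide, where $1\le j\le\kappa/2$. Then the $\kappa+j$ profiles preceding date $t$ have period $j$. Extend this periodic stretch backwards as far as possible, say to date $r+1$. The contexts at dates $r+j+1,\dots,r+\kappa$ are distinct, because their longest suffixes of period $j$ have different lengths. These dates contain $\lfloor\kappa/j\rfloor-1\ge1$ whole periods, and the context at date $t$ is covered by at most three times as many. By $(*)$, that context contains fewer than $3\kappa/20$ members of $E$.

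Now take any interval of $\lceil\kappa/2\rceil$ dates up to $e^\kappa$. If its contexts are distinct, then $(*)$ applies directly. If not, let $t$ be its last date whose context occurred earlier in the interval. The interval's plays before $t$ belong to the context at $t$, to which the previous paragraph applies. The contexts from $t$ onwards are distinct. In either case, the interval contains fewer than $\kappa/5$ plays in $E$.

Every context up to date $e^\kappa$ thus contains fewer than $2\kappa/5$ members of $E$, and so is not heavy. The result follows from Lemma 5. ■
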